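\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\textnormal{Risk}}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf The Price of Retraining \\ Against Adversarial Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campi, Car\`e, Crespo, Garatti and Ramponi have shown that the adversarial risk of Support Vector Regression (SVR) can be read from a statistic of the training set, the adversarial complexity, for any finite set of training perturbations fixed in advance. Adversarial training, however, usually obtains its perturbations by attacking the current model. In this paper, we determine how much of the guarantee survives $T$ rounds of attacking and retraining, for linear SVR with exact Euclidean attacks. One round can destroy it: the complexity can be at most $4$ while the predictor fails on nearly all new data, even with no attack. With $N$ data points in dimension $d\le N$, the largest risk that a bounded complexity can conceal is of order $(d/N)\min\{T,\ln(eN/d)\}$. For fixed $T$, and large $d$ and $N/d$, it is $(1+o(1))\,Td/N$. By comparison, the fully robust predictor that the rounds are meant to approximate has risk at most $(1+o(1))\,d/N$. Counting the data points that matter in any of the rounds restores a valid bound, whose leading constant cannot be improved.
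\end{abstract}

\noindent
\textbf{Keywords:} Adversarial Training, Statistical Risk, Scenario Approach, Support Vector Methods, Lower Bounds.

\section{Introduction}

A common defense against adversarial examples is to add perturbed copies of the data to the training set, \cite{Goodfellow,Madry}. Models trained in this way may overfit, \cite{Schmidt,Rice}, and it is therefore important to be able to certify their \emph{risk}, that is, their probability of error on new data. For Support Vector Regression (SVR) and other relaxed convex programs, \cite{CCCGR} provides a certificate that needs no test set and is valid in any dimension. One counts the training points that can be successfully attacked or that touch the boundary of the predictor. This count, the \emph{adversarial complexity}, divided by the sample size $N$, is close to the adversarial risk. A distinctive feature of \cite{CCCGR} is that training and assessment are decoupled: the risk refers to a whole region $A$ of perturbations, while training may use any finite subset $\widehat A$ of it. \\

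Both $A$ and $\widehat A$ are fixed in \cite{CCCGR} before the data are seen. It has since been proved in \cite{Cal-sim} that, for the purpose of upper bounding the risk, the radius of $A$ can be chosen afterwards at no cost, provided that the predictor stays the same. Here we ask the corresponding question for $\widehat A$. A few perturbations fixed in advance cannot represent a ball in high dimension. The usual remedy is to train a model, find the perturbations that hurt it most, put them in $\widehat A$, and train again; in robust optimization, this is the cutting-set method, \cite{Kelley,MutapcicBoyd}. The last program solved has exactly the form studied in \cite{CCCGR}, and its adversarial complexity is readily computed. What does this number say about the risk? \\

We answer this question for linear SVR with inputs in $\R^d$ and Euclidean attacks, with every attack and every program solved exactly. Our contributions are the following (they are stated here for a penalty parameter $\rho>1$, and the theorems also cover smaller values):
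\begin{itemize}
\item[\bf (i)] after a single round of retraining, the adversarial complexity can be at most $4$ while the non-adversarial risk is arbitrarily close to $1$ (Theorem \ref{th:one});
\item[\bf (ii)] after $T$ rounds, the largest risk compatible with a bounded complexity is of order $\frac dN\min\{T,\ln\frac{eN}{d}\}$, with absolute constants in both directions (Theorem \ref{th:rate});
\item[\bf (iii)] a valid certificate is recovered from a \emph{cumulative complexity}, which charges at most $d+2$ further points per round (Theorem \ref{th:cum}). This charge is asymptotically exact: each round can add $(1-o(1))\,d/N$ to the risk, and none of it shows in the last program (Theorem \ref{th:sharp}).
\end{itemize}

The upper bounds are obtained by known methods. The idea of pooling the points that determine the programs of a cascade is found in \cite{Margellos}, and we combine it with the proof technique of \cite{CCCGR} and a theorem of \cite{GC22}. The new results are the lower bounds. Scenario bounds are known to be sharp over broad classes of decision rules, \cite{Cal-found}, and for cascades that discard constraints, \cite{Romao}. In the present problem, instead, the algorithm is prescribed, no data point is discarded, and only the distribution can be chosen. Likewise, the order $\frac dN\ln\frac Nd$ is known to be reached by unfavorable choices among the hypotheses that fit the data, see \cite{AuerOrtner,BHMZ}, whereas here the weight vector is uniquely determined at each round. Retraining was studied in \cite{Charles} with regard to the number of rounds needed to reach a given margin, and \cite{Raghunathan} shows that the robust objective itself can harm generalization. The effect we describe is due to the iteration, and the fully robust solution does not suffer from it. In spirit, it is close to overfitting through adaptive reuse of data, \cite{Dwork}, and to the lower bounds for gradient descent in \cite{AKL}, which also rely on iterates that record information on the sample in separate coordinates. \\

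Section \ref{sec:setup} describes the procedure and states the one-round result. Section \ref{sec:price} contains the matching bounds for $T$ rounds. The proofs are collected in Sections \ref{sec:upper} and \ref{sec:lower}.

\section{Support Vector Regression with retraining}
\label{sec:setup}

The training set ${\cal D}=\{\delta_i\}_{i=1}^N$ consists of independent draws $\delta_i=(u_i,y_i)$ from a probability $\prob$ on $\R^d\times\R$. The following condition, taken from \cite{CCCGR}, is satisfied by all the distributions that we construct.

\begin{assumption}\label{ass}
The conditional law of $y$ given $u$ has a density, almost surely. \hfill$\star$
\end{assumption}

\subsection{Perturbations fixed in advance}

A predictor is a triple $\theta=(w,b,\gamma)\in\R^d\times\R\times[0,\infty)$. It mispredicts $\delta=(u,y)$ when
$$
f(\theta,\delta):=|y-w^\top u-b|-\gamma
$$
is positive. The adversary may add to $\delta$ any element of $A=\{(u',0):\|u'\|\le r\}$, where $r>0$ and the norm is Euclidean. The risk and the adversarial risk are therefore
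$$
\Risk(\theta):=\prob\{f(\theta,\delta)>0\},\qquad
\Risk_A(\theta):=\prob\{f(\theta,\delta)+r\|w\|>0\}.
$$
Since $\Risk\le\Risk_A$, we state upper bounds for the latter and lower bounds for the former. Given a finite set $\widehat A\subseteq A$ and hyper-parameters $\tau,\rho>0$, the predictor is trained by solving
\begin{align}\label{svr}
\min_{w,\,b,\,\gamma\ge0,\ \xi_i\ge0}&\quad \gamma+\tau\|w\|^2+\rho\sum_{i=1}^N\xi_i\\
\textrm{subject to:}&\quad f(\theta,\delta_i+a)\le\xi_i,\quad a\in\widehat A;\ i=1,\ldots,N.\nonumber
\end{align}
The optimal $w$ is unique. Remaining ties are broken by minimizing first $\gamma$ and then $|b|$, and the result is denoted by $\theta^\ast$.

\begin{definition}[Adversarial complexity, \cite{CCCGR}]\label{def:s}
The adversarial complexity $s^\ast$ of \eqref{svr} counts the indices $i$ such that $f(\theta^\ast,\delta_i+a)>0$ for some $a\in A$, or $f(\theta^\ast,\delta_i+a)=0$ for some $a\in\widehat A$. \hfill$\star$
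\end{definition}

Fix $\beta\in(0,1)$. Put $\overline\eps(N)=1$ and, for $k<N$, let $1-\overline\eps(k)$ be the smaller of the two nonnegative solutions $x$ of
$$
\binom Nk x^{N-k}=\frac{\beta}{2N}\sum_{i=k}^{N-1}\binom ik x^{i-k}+\frac{\beta}{6N}\sum_{i=N+1}^{4N}\binom ik x^{i-k}.
$$
All we need to know about this function is the following estimate from \cite{CG23}, see also \cite[Section 2.3]{CCCGR}:
\begin{equation}\label{epsbound}
N\,\overline\eps(k)\le k+2\sqrt{k+1}\Big(\sqrt{\ln(k+1)}+4+\sqrt{\ln(1/\beta)}\Big)+\ln(1/\beta).
\end{equation}
The upper half of \cite[Theorem 1]{CCCGR} states that, under Assumption \ref{ass} and for every fixed $\widehat A$,
\begin{equation}\label{source}
\prob^N\{\Risk_A(\theta^\ast)\le\overline\eps(s^\ast)\}\ge1-\beta.
\end{equation}

\subsection{Perturbations obtained by attacking the predictor}

Write $\widehat w=w/\|w\|$, with $\widehat w=0$ if $w=0$. At every data point, one of the two perturbations $(\pm r\widehat w,0)$ is a worst-case attack on $\theta$. Retraining thus takes the following form.

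\begin{definition}[Retraining]\label{def:retrain}
Fix sets $J_0=\emptyset$ and $\{t-1\}\subseteq J_t\subseteq\{0,\ldots,t-1\}$, $t\ge1$. For $t=0,1,\ldots,T$, let $\theta_t=(w_t,b_t,\gamma_t)$ be the solution to \eqref{svr} with
$$
\widehat A=\widehat A_t:=\{0\}\cup\{(\pm r\widehat w_s,0):\ s\in J_t\}.
$$
The adversarial complexity of the last program is denoted by $s_T^\ast$. \hfill$\star$
\end{definition}

Round $0$ is ordinary SVR. The choice $J_t=\{t-1\}$ replaces the old adversarial examples at each round, while $J_t=\{0,\ldots,t-1\}$ keeps them all. Our results hold for every choice of the sets $J_t$ and of $r,\tau>0$, and no constant depends on these choices. Throughout, $T\ge1$ and
$$
s_\rho:=4+\lfloor1/\rho\rfloor .
$$
In particular, $s_\rho=4$ when $\rho>1$.

\begin{theorem}\label{th:one}
For every $\rho>0$ and $\kappa\in(0,1)$ there is an $N_0$ with the following property. If $N\ge N_0$ and $d\ge5+2N/\kappa$, then for every $T\ge1$, and in particular for $T=1$, there is a $\prob$ satisfying Assumption \ref{ass} such that
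$$
\prob^N\{\,s_T^\ast\le s_\rho\ \text{ and }\ \Risk(\theta_T)\ge1-\kappa\,\}\ge1-\kappa .
$$
\hfill$\star$
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

For a numerical instance, take the values $N=500$, $\rho=4$ and $\beta=10^{-4}$ used in \cite[Table 1]{CCCGR}, where a complexity of $4$ certifies an adversarial risk of at most $0.044$. With $d=5005$, our construction gives, with probability $0.99$, a complexity of at most $4$ after one round and a risk of at least $0.8$. This does not contradict \eqref{source}, because $\widehat A_1$ depends on the data. It shows that \eqref{source} does not extend even to this set of three points.

\begin{remark}[about the mechanism]\label{rmk:mech}
The following informal account is not used in the proofs. Let $\tau=1/2$ and $r=1$. For suitable data, round $0$ behaves as the projection of $(4,0,\ldots,0)$ onto the slabs $|\ell_j(w)|\le1$ of the kinds $j$ of points that have been observed, where
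$$
\ell_j(w)=\tfrac{21}{2}-\tfrac{25}{8}w^0+w^j/\lambda
$$
is a normalized residual and $\lambda$ is small. At $w^0\approx4$ the first two terms add up to $-2$, so SVR sets $w^j\approx\lambda$ for each observed $j$, and leaves $w^j=0$ for the others. It has memorized the sample, and its large complexity reveals this. The attack direction $\widehat w_0$ now carries the list of the observed $j$'s. The unconstrained minimizer of round $1$ is $(4,0,\ldots,0)-\widehat w_0$, for which $w^0\approx3$ and $w^j\approx-\lambda/4$ on that list. Hence $\ell_j\approx7/8$ if $j$ was observed, and $\ell_j\approx9/8$ if it was not. The observed points lie strictly inside the band and are not counted, while the unobserved ones lie outside. \hfill$\star$
\end{remark}

\section{The risk after $T$ rounds}
\label{sec:price}

\subsection{A bound based on cumulative complexity}

Let $\phi_0=0$ and $\phi_t(w)=\max_{s\in J_t}|\widehat w_s^\top w|$, and put
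$$
F_t(\theta,\delta):=\max_{a\in\widehat A_t}f(\theta,\delta+a)=f(\theta,\delta)+r\phi_t(w).
$$

\begin{definition}[Cumulative complexity]\label{def:cum}
The cumulative complexity $\overline s_T$ counts the indices $i$ such that $f(\theta_T,\delta_i)+r\|w_T\|>0$, or $F_t(\theta_t,\delta_i)\ge0$ for some $t\in\{0,\ldots,T\}$. \hfill$\star$
\end{definition}

A point that matters in several rounds is counted once. No additional program has to be solved to compute $\overline s_T$.

\begin{theorem}\label{th:cum}
Under Assumption \ref{ass},
$$
\prob^N\{\Risk_A(\theta_T)\le\overline\eps(\overline s_T)\}\ge1-\beta .
$$
Moreover, $\overline s_T\le s_T^\ast+T(d+2+\lfloor1/\rho\rfloor)$ almost surely. \hfill$\star$
\end{theorem}
\begin{proof}
See Section \ref{sec:upper}.
\end{proof}

\subsection{Matching lower bounds}

The term $Td$ may look wasteful. The final predictor has only $d+2$ parameters and, when $J_T=\{T-1\}$, the whole past reaches the last program through one unit vector. One might then expect that the rounds cost $O(d/N)$ altogether. The next theorem shows that the cost keeps growing linearly in $T$, until it meets the Vapnik--Chervonenkis bound that holds for every band, however chosen.

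\begin{theorem}\label{th:rate}
There are absolute constants $c,C>0$ such that the following holds whenever $7\le d\le N$ and $T\ge1$. Let
$$
\Psi:=\frac dN\,\min\Big\{T,\ \ln\frac{eN}{d}\Big\}.
$$
\begin{itemize}
\item[(a)] If $\rho\ge1/d$, then for every $\prob$ satisfying Assumption \ref{ass} and every $\beta\in(0,1)$,
$$
\prob^N\Big\{\Risk_A(\theta_T)\le C\Big(\Psi+\frac{s_T^\ast+\ln(1/\beta)}{N}\Big)\Big\}\ge1-\beta .
$$
\item[(b)] If $N\ge\max\{160,4/\rho\}$, then there is a $\prob$ satisfying Assumption \ref{ass} such that
$$
\prob^N\{\,s_T^\ast\le s_\rho\ \text{ and }\ \Risk(\theta_T)\ge c\,\Psi\,\}\ge0.95 .
$$
\end{itemize}
\hfill$\star$
\end{theorem}
\begin{proof}
See Section \ref{sec:upper} for (a) and Section \ref{sec:lower} for (b).
\end{proof}

For a fixed number of rounds, the constant can also be determined.

\begin{theorem}\label{th:sharp}
For every $T\ge1$, $\rho>0$ and $\kappa\in(0,1)$ there is a $C_0$ with the following property. If $d\ge C_0$ and $N\ge C_0d$, then there is a $\prob$ satisfying Assumption \ref{ass} such that
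$$
\prob^N\Big\{\,s_T^\ast\le s_\rho\ \text{ and }\ \Risk(\theta_T)\ge(1-\kappa)\frac{Td}{N}\,\Big\}\ge1-\kappa .
$$
\hfill$\star$
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

When $s_T^\ast\le s_\rho$, Theorem \ref{th:cum} and \eqref{epsbound} give $\overline\eps(\overline s_T)\le(1+o(1))\,Td/N$ as $d\to\infty$, for fixed $T$, $\rho$ and $\beta$. On the distributions of Theorem \ref{th:sharp}, the cumulative certificate is therefore asymptotically equal to the true risk. Note also that our lower bounds concern the risk itself. They limit every valid certificate, including those that use more of the data than a complexity count.

\begin{remark}[comparison with the fully robust program]
Let $\rho>1$, and consider \eqref{svr} with the whole of $A$ in place of $\widehat A$. This is a relaxed convex program with constraint function $f(\theta,\delta)+r\|w\|$. By the count in Section \ref{sec:upper}, at most $d+2$ of its constraints are active and none is violated. Hence \cite[Theorem 3]{CCCGR} bounds its adversarial risk by $(1+o(1))\,d/N$. The same bound holds for the non-adversarial risk of $\theta_0$. When all the adversarial examples are kept, retraining is Kelley's method \cite{Kelley} for passing from $\theta_0$ to the fully robust solution. Theorem \ref{th:sharp} shows that its $T$-th iterate can have about $T$ times the risk guaranteed at either end. \hfill$\star$
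\end{remark}

\begin{remark}[about the scope of the lower bounds]
The distributions that we construct have bounded support, but they depend on $N$, $T$ and the hyper-parameters, and their coordinates have widely different scales. They delimit what a distribution-free theory can assert, and are not meant to describe typical data, for which $\overline s_T$ may be close to $s_T^\ast$. We do not treat attacks in other norms. \hfill$\star$
\end{remark}

\section{Proof of Theorems \ref{th:cum} and \ref{th:rate}(a)}
\label{sec:upper}

\subsection{Preliminaries}

{\bf Two elementary facts.} After eliminating the $\xi_i$'s, round $t$ minimizes
\begin{equation}\label{cost}
\gamma+\tau\|w\|^2+\rho\sum_{i=1}^N\big(F_t(\theta,\delta_i)\big)_+ .
\end{equation}
\begin{itemize}
\item[(F1)] At most $\lfloor1/\rho\rfloor$ indices have $F_t(\theta_t,\delta_i)>0$. Otherwise, a small increase of $\gamma$ would lower \eqref{cost}.
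\item[(F2)] By Definition \ref{def:s}, an index is counted in $s_T^\ast$ if $f(\theta_T,\delta_i)+r\|w_T\|>0$ or $F_T(\theta_T,\delta_i)\ge0$, and only if $f(\theta_T,\delta_i)+r\|w_T\|\ge0$.
\end{itemize}

\noindent
{\bf A result from scenario theory.} We use \cite[Theorem 2]{GC22} in the following form. Suppose that each finite sample is mapped to a decision, and that each decision accepts or rejects each $\delta$. Call a sample point a \emph{support element} if its removal changes the decision. Assume that: (1) the decision does not depend on the order of the sample; (2) appending points leaves the decision unchanged if and only if it accepts all of them; (3) at every sample size, almost surely, the support elements alone give the same decision as the whole sample. Then, with probability at least $1-\beta$, the decision obtained from $N$ points rejects a set of probability at most $\overline\eps(k)$, where $k$ is the number of support elements.

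\subsection{Proof of Theorem \ref{th:cum}}

We adapt the argument of \cite[Section 6]{CCCGR} to the whole trajectory. The decision is $(\theta_0,\ldots,\theta_T,\calL)$. It accepts $\delta$ if $F_t(\theta_t,\delta)\le0$ for all $t$ and $f(\theta_T,\delta)+r\|w_T\|\le0$, and $\calL$ is the multiset of the rejected training points. This is well defined because $F_t$ is determined by $\theta_0,\ldots,\theta_{t-1}$. The probability of rejection is at least $\Risk_A(\theta_T)$, and (1) is clear. \\

To check (2), append accepted points and suppose that $\theta_0,\ldots,\theta_{t-1}$ are unchanged. The new terms in \eqref{cost} are nonnegative and vanish at $\theta_t$. The new set of minimizers thus contains $\theta_t$ and is contained in the old one, so $\theta_t$ is selected again. By induction the trajectory is unchanged, and so is $\calL$. If instead an appended point is rejected, then either the trajectory changes or $\calL$ grows. \\

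To check (3), remove any collection of points that are not counted in $\overline s_T$, and suppose again that $\theta_0,\ldots,\theta_{t-1}$ are unchanged. The removed terms of \eqref{cost} vanish in a neighborhood of $\theta_t$. Suppose that the reduced program selected some $\theta'\ne\theta_t$. Since the cost, $\gamma$ and $|b|$ are convex, the points of the segment from $\theta_t$ to $\theta'$ that are close to $\theta_t$ would be lexicographically no worse than $\theta_t$ in the original program, which is impossible. So the decision is unchanged.

It remains to see that the counted points are support elements. For a rejected point this follows from (2). Any other counted point has $F_t(\theta_t,\delta_i)=0$ for some $t$. If it is not a support element, the same equation holds for the trajectory computed without $\delta_i$. Given that trajectory and $u_i$, the equation has at most two solutions $y_i$, so this event has probability zero by Assumption \ref{ass}. Hence (3) holds, with $\overline s_T$ support elements, and the first claim follows. \\

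For the second claim, the points with $F_t(\theta_t,\delta_i)=0$ satisfy $y_i=w_t^\top u_i+b_t\pm\gamma'$, with the common value $\gamma'=\gamma_t-r\phi_t(w_t)$. Given $d+3$ indices, their signs and their inputs, such equations confine the $d+3$ outputs to a fixed subspace of dimension at most $d+2$, an event of probability zero. Together with (F1), this shows that each of the rounds $0,\ldots,T-1$ contributes at most $d+2+\lfloor1/\rho\rfloor$ indices to $\overline s_T$. By (F2), all the other indices in $\overline s_T$ are counted in $s_T^\ast$. \qed

\subsection{Proof of Theorem \ref{th:rate}(a)}

If $T\le\ln(eN/d)$, apply Theorem \ref{th:cum}. We have $\overline s_T\le s_T^\ast+T(2d+2)$, and \eqref{epsbound} bounds $N\overline\eps(k)$ by an absolute multiple of $k+1+\ln(1/\beta)$.

Otherwise, use the relative deviation inequality of Vapnik and Chervonenkis, see \cite{AST}: with probability at least $1-\beta$, every set $S$ in a class with growth function $\Pi$ satisfies
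$$
\prob(S)\le\frac2N\,\#\{i:\delta_i\in S\}+\frac4N\ln\frac{4\Pi(2N)}{\beta}.
$$
The sets $\{\delta:f(\theta,\delta)+r\|w\|>0\}$ are unions of two half-spaces of $\R^{d+1}$, so that $\Pi(2N)\le(2eN/(d+2))^{2(d+2)}$. By (F2), the set that corresponds to $\theta_T$ contains at most $s_T^\ast$ training points. \qed

\section{Proof of Theorems \ref{th:one}, \ref{th:rate}(b) and \ref{th:sharp}}
\label{sec:lower}

\subsection{Preliminaries}

{\bf Plan of the proof.} We first show that retraining can be made to execute an essentially arbitrary sequence of projections onto random polyhedra, and that the last round hides the constraints that were used (Proposition \ref{prop:sim}). We then design projections that descend a tree (Lemma \ref{lem:tree}). At each level of the tree they find on the order of $d$ regions, each with probability of order $1/N$, that contain no training point. The final predictor fails on all the regions found along the way.

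\begin{definition}[Projection scheme]
A projection scheme with $L$ stages in $\R^D$ consists of a point $\zeta_0\in\R^D$ and a finite set $\calK$ of \emph{types}. Each type $k$ has a normal $n_k\in\R^D$, a stage $l_k\in\{1,\ldots,L\}$ and two thresholds $c_k,c_k'\ge0$, which are equal if $l_k=L$. For $I\subseteq\calK$, let
\begin{align*}
Z_l^I&=\{\zeta:\ n_k^\top\zeta\le c_k\text{ for all }k\in I\text{ with }l_k=l\},\qquad l<L,\\
Z_L^I&=\{\zeta:\ n_k^\top\zeta\le c_k'\text{ for all }k\in I\}.
\end{align*}
Let $\zeta_0^I=\zeta_0$, and let $\zeta_l^I$ be the Euclidean projection of $\zeta_{l-1}^I$ onto $Z_l^I$. The set of \emph{missed} types is $\calM(I)=\{k\in\calK:\ n_k^\top\zeta_L^I>c_k'\}$. \hfill$\star$
\end{definition}

To the types of a scheme we adjoin $L+4$ \emph{clock} types and two \emph{anchor} types. A data point will be generated by drawing first its type, so that $\prob$ is a mixture with one component per type. Given a sample, $I$ denotes the set of the types in $\calK$ that occur in it. The sample is \emph{regular} if every clock type occurs and each anchor type occurs more than $1/(2\rho)$ times.

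\begin{proposition}\label{prop:sim}
Consider a projection scheme with $L\le T$ stages in $\R^{d-5}$, and any probability vector $(p_k)$ on its types and the adjoined ones. For every $N$ and $\alpha>0$, there is a mixture $\prob$ with these weights that satisfies Assumption \ref{ass} and is such that, outside an event of probability at most $\alpha$, every regular sample gives
$$
s_T^\ast\le s_\rho\qquad\text{and}\qquad\Risk(\theta_T)\ge V:=\sum_{k\in\calM(I)}p_k .
$$
\hfill$\star$
\end{proposition}

\subsection{Proof of Proposition \ref{prop:sim}}

Step 1 embeds the scheme in a recursion that updates one group of variables at a time. Step 2 obtains this recursion as a limit of convex programs over an intersection of slabs, and Step 3 obtains these programs as a limit of \eqref{svr}. The parameters of each step are fixed before the next step begins. Since there are finitely many sets $I$, they can be chosen to work for all $I$ at once. \\

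\noindent
{\bf Step 1: a recursion with a clock.} Let $x=(x^0,\ldots,x^5)\in\R^d$, where $x^0,\ldots,x^4$ are scalars, called the \emph{clock}, and $x^5\in\R^{d-5}$. For $j=1,\ldots,5$ we shall introduce linear constraints \emph{of level $j$}, which involve only $x^0,\ldots,x^j$. There are none of level $0$. The recursion has targets
\begin{equation}\label{target}
q_0=(4,0,\ldots,0),\qquad q_t=\Big(3,\,-\frac{x_{t-1}^1}{x_{t-1}^0},\ldots,-\frac{x_{t-1}^5}{x_{t-1}^0}\Big),\quad t=1,\ldots,T.
\end{equation}
For $j=0,\ldots,5$ in this order, $x_t^j$ is the point nearest to $q_t^j$ among those that satisfy the constraints of level $j$, given $x_t^0,\ldots,x_t^{j-1}$.

Thus $x_t^0=\mu_t$, where $\mu_0=4$ and $\mu_t=3$ for $t\ge1$. Define $\sigma_0=1$ and $\sigma_t=-\sigma_{t-1}/\mu_{t-1}$. These numbers are nonzero and distinct, and
\begin{equation}\label{slope}
\sigma_t/\mu_t=\tfrac14\,(-\tfrac13)^t .
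\end{equation}
The function $\psi(s)=\sum_{t=T-L}^{T-1}|s-\sigma_t|$ is the maximum of $L+1$ affine functions. For $T-L\le t\le T-1$, it has a supporting line that touches it only at $\sigma_t$. Hence there is an affine function $D_t(x^1,x^2)$ that vanishes at $(\sigma_t,\psi(\sigma_t))$ and is at least $2$ at $(\sigma_{t'},\psi(\sigma_{t'}))$ for every other $t'\le T$. The $L+4$ clock types correspond to the following linear inequalities, of levels $1$, $2$, $3$ and $4$:
\begin{equation}\label{clock}
x^1\ge2x^0-7,\qquad x^2\ge\psi(x^1),\qquad x^3\ge1-D_{T-1}(x^1,x^2),\qquad x^4\ge-x^3,
\end{equation}
where the second stands for $L+1$ inequalities. The first gives $x_0^1=1$ and is slack afterwards. The second always determines $x_t^2$, because $q_t^2\le0\le\psi$. The third acts only at $t=T-1$, and the fourth only at $t=T$. We obtain
$$
x_t^1=\sigma_t,\qquad x_t^2=\psi(\sigma_t),\qquad
(x_t^3,x_t^4)=\begin{cases}(0,0),&t<T-1,\\(1,0),&t=T-1,\\(-1,1)/\mu_{T-1},&t=T.\end{cases}
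$$
At $t=T$ exactly two of the inequalities are tight: the last one, and one of those that describe $\psi$. We now replace each inequality $h(x)\ge0$ in \eqref{clock} by the slab $|\ell_k(x)|\le1$, where $\ell_k=1-\eta_1h$ and $\eta_1>0$ is so small that $\eta_1h(x_t)<1$ for all $t\le T$. This changes neither the trajectory nor the tight constraints. \\

The types in $\calK$ give the constraints of level $5$. Stage $l$ will be executed at round $T-L-1+l$. Accordingly, put $t_k=T-L-1+l_k$, and let $\zeta^I(t)$ be $\zeta_0$ for $t<T-L$, $\zeta^I_{t-T+L+1}$ for $T-L\le t\le T-1$, and $\zeta_L^I$ for $t=T$. Choose $\eta_2>0$ smaller than all the positive values of $n_k^\top\zeta_L^I-c_k'$, as $k$ and $I$ vary. Call $t_k$, $T-1$ and $T$ the \emph{working rounds} of $k$, and set
$$
c_{k,t_k}=c_k,\qquad c_{k,T-1}=c_k',\qquad c_{k,T}=c_k'+\eta_2 .
$$
By adding multiples of $x^3$ and $x^4$ to an affine function of the clock, we can prescribe its values at rounds $T-1$ and $T$ without altering the earlier ones. Apply this to $\sgn(\sigma_{t_k})(1-\eta_3D_{t_k})$, with $\eta_3>0$ small, and to a constant function. This gives affine functions $G_k$ and $H_k$ of the clock such that, at the working rounds of $k$,
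$$
G_k(x_t)=\sgn(\sigma_t),\qquad H_k(x_t)=\sigma_t(c_{k,t}-n_k^\top\zeta_0),
$$
while $|G_k(x_t)|<1$ at the other rounds. The constraint of type $k$ is $|\ell_k(x)|\le1$, where
$$
\ell_k(x)=G_k(x)+\eta_4\big(n_k^\top x^5-H_k(x)\big).
$$
At round $t$, substitute $x^5=\sigma_t(\zeta-\zeta_0)$, a change of variable that preserves projections. If $t$ is a working round of $k$, then
\begin{equation}\label{slab}
\ell_k=\sgn(\sigma_t)\big[\,1+\eta_4|\sigma_t|\,(n_k^\top\zeta-c_{k,t})\,\big].
\end{equation}
Take $\eta_4>0$ so small that, for all $k$, $I$ and $t$, at the point $\zeta=\zeta^I(t)$ the bracket in \eqref{slab} is positive if $t$ is a working round of $k$, and $|\ell_k|<1$ if it is not.

Let $X^I$ be the polyhedron defined by the slabs of the clock types and of the types in $I$, and let $x_t^I$ be the corresponding recursion. We claim that its last component is $\sigma_t(\zeta^I(t)-\zeta_0)$. By \eqref{target} and induction, the target at round $t$ corresponds to $\zeta=\zeta^I(t-1)$. By construction, $\zeta^I(t)$ is the projection of this point onto the intersection of the half-spaces $n_k^\top\zeta\le c_{k,t}$, over the $k\in I$ for which $t$ is a working round. By \eqref{slab} and the choice of $\eta_4$, the slabs of level $5$ define a subset of this intersection that contains $\zeta^I(t)$. The claim follows, and in particular $x_t^I\in X^I$. At the last round, the choice of $\eta_2$ gives
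\begin{equation}\label{final}
\begin{array}{ll}
|\ell_k(x_T^I)|>1&\text{for all }k\in\calM(I),\\[1mm]
|\ell_k(x_T^I)|<1&\text{for all }k\in I\text{ and for all but two clock types}.
\end{array}
\end{equation}

\noindent
{\bf Step 2: separation of scales.} Let $\be_0$ and $\be_1$ be the first two coordinate vectors of $\R^d$, let $g=4r\be_0$, and for $\lambda>0$ let
$$
S_\lambda x=\frac{r}{2\tau}\,(x^0,\lambda x^1,\lambda^2x^2,\ldots,\lambda^5x^5).
$$
Define $w_0^I$ as the projection of $g/(2\tau)$ onto $S_\lambda X^I$, and $w_t^I$ as the projection of $(g-r\widehat w_{t-1}^I)/(2\tau)$ onto the same set. We show by induction on $t$ that
\begin{equation}\label{lex}
S_\lambda^{-1}w_t^I\to x_t^I\qquad\text{as }\lambda\to0 .
\end{equation}
We omit $I$ from the notation. For $t\ge1$, the induction hypothesis gives $\|w_{t-1}\|\to r\mu_{t-1}/(2\tau)$. Hence the point being projected is $S_\lambda\tilde q$ with $\tilde q\to q_t$, and this also holds for $t=0$. The point $\tilde x=S_\lambda^{-1}w_t$ minimizes $\sum_j\lambda^{2j}\|x^j-\tilde q^j\|^2$ over $X$.

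Suppose that $\tilde x^i\to x_t^i$ for all $i<j$. With these components frozen at $\tilde x^i$, the inequalities of $X$ form a feasible linear system in $(x^j,\ldots,x^5)$. Its matrix is fixed, and $(x_t^j,\ldots,x_t^5)$ violates it by $o(1)$. Hoffman's bound \cite{Hoffman} states that the distance from a point to a nonempty polyhedron is at most a constant, which depends only on the matrix, times the largest violation. Thus there is an $\check x\in X$ such that $\check x^i=\tilde x^i$ for $i<j$ and $\check x\to x_t$. Comparing $\tilde x$ with $\check x$ and dividing by $\lambda^{2j}$ yields
$$
\|\tilde x^j-\tilde q^j\|^2\le\|\check x^j-\tilde q^j\|^2+O(\lambda^2)=\|x_t^j-q_t^j\|^2+o(1).
$$
So $\tilde x^j$ is bounded. Each of its limit points satisfies the constraints of level $j$ given $x_t^0,\ldots,x_t^{j-1}$, and is no farther from $q_t^j$ than $x_t^j$ is. It therefore equals $x_t^j$. Induction on $j$ proves \eqref{lex}. \\

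Next, we check that only the most recent attack matters. By \eqref{lex} and \eqref{slope}, $\widehat w_t^I=\be_0+\frac\lambda4(-\frac13)^t\be_1+o(\lambda)$. For $s<t$, it follows that
$$
\|\widehat w_t^I-\widehat w_s^I\|=\tfrac\lambda4\,3^{-t}\,|1-(-3)^{t-s}|+o(\lambda).
$$
The absolute value equals $4$ for $s=t-1$ and is at least $8$ for $s<t-1$. For small $\lambda$, the inner products $(\widehat w_s^I)^\top w_t^I$, $s<t$, are thus positive, and the largest is the one with $s=t-1$. Let $\phi_t^I$ be defined as $\phi_t$, with $w_s^I$ in place of $w_s$. Then $\phi_t^I(w)\ge(\widehat w_{t-1}^I)^\top w$ for all $w$, with equality at $w_t^I$. By its definition, $w_t^I$ minimizes $\tau\|w\|^2-g^\top w+r(\widehat w_{t-1}^I)^\top w$ over $S_\lambda X^I$. Consequently,
\begin{equation}\label{ideal}
w_t^I\ \text{ is the unique minimizer of }\ Q_t^I(w):=\tau\|w\|^2-g^\top w+r\phi_t^I(w)\ \text{ over }S_\lambda X^I,
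\end{equation}
and this is also true for $t=0$. Fix $\lambda$ so small that \eqref{ideal} holds, all the $w_t^I$ are nonzero, and \eqref{final} remains true at $S_\lambda^{-1}w_T^I$. From now on we regard $\ell_k$ as an affine function of $w=S_\lambda x$, and write $\ell_k(w)=y_k^\circ-w^\top u_k^\circ$. \\

\noindent
{\bf Step 3: the distribution.} Let the noise $\nu$ be uniform on $[0,\Sigma]$ and independent of the type. For $\Lambda>1$, put $\Lambda'=\Lambda-\sqrt\Lambda$ and generate
$$
(u,y)=\begin{cases}(g,\ \Lambda+\nu)&\text{for the positive anchor},\\
(-g,\ -\Lambda+\nu)&\text{for the negative anchor},\\
(\Lambda'u_k^\circ,\ \Lambda'y_k^\circ+\nu)&\text{for any other type }k.\end{cases}
$$
Assumption \ref{ass} holds. Fix $\Sigma$ so large that, with probability at least $1-\alpha/2$, the noises $\nu_1,\ldots,\nu_N$ are pairwise more than $1+r\max_I\|w_T^I\|$ apart. Fix such noises and a regular sequence of types, and let $\Lambda\to\infty$. We prove by induction on $t$ that the iterates of Definition \ref{def:retrain} satisfy
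\begin{equation}\label{conv}
w_t\to w_t^I,\qquad b_t=O(1),\qquad\gamma_t=\Lambda+O(1).
\end{equation}
By the induction hypothesis, $Q_t(w):=\tau\|w\|^2-g^\top w+r\phi_t(w)$ converges to $Q_t^I(w)$ uniformly on bounded sets. Replace $\gamma$ by the variable $\tilde\gamma=\gamma-\Lambda+g^\top w-r\phi_t(w)$, so that
$$
\gamma+\tau\|w\|^2=\Lambda+\tilde\gamma+Q_t(w),\qquad F_t(\theta,\delta)=|y-w^\top u-b|-\Lambda+g^\top w-\tilde\gamma .
$$
We have $F_t\ge\nu_i-(\tilde\gamma+b)$ at a positive anchor, and $F_t\ge-\nu_i-(\tilde\gamma-b)$ at a negative one. Both are equalities when $(w,b,\tilde\gamma)$ is fixed and $\Lambda$ is large. Define
$$
\Phi(b,\tilde\gamma)=\Big[\frac{\tilde\gamma+b}{2}+\rho\sum_{\text{pos.\ anchors}}\big(\nu_i-(\tilde\gamma+b)\big)_+\Big]
+\Big[\frac{\tilde\gamma-b}{2}+\rho\sum_{\text{neg.\ anchors}}\big(-\nu_i-(\tilde\gamma-b)\big)_+\Big].
$$
Each sum has more than $1/(2\rho)$ terms, so $\Phi$ is coercive. Consider the competitor formed by $w_t^I$ and a minimizer of $\Phi$. For large $\Lambda$ it has $\gamma\ge0$, and at every training point other than the anchors it has $F_t\le-\sqrt\Lambda+O(1)<0$. The optimality of $\theta_t$ in \eqref{cost} then gives
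$$
Q_t(w_t)+\Phi(b_t,\tilde\gamma_t)+\rho\sum_{\text{non-anchors}}\big(F_t(\theta_t,\delta_i)\big)_+\le Q_t(w_t^I)+\min\Phi .
$$
It follows that $w_t$, $b_t$, $\tilde\gamma_t$ and the last sum are bounded, and that $Q_t(w_t)\le Q_t(w_t^I)$. The bound on the sum implies $\Lambda'|\ell_k(w_t)|\le\Lambda+O(1)$ for all clock types and all $k\in I$. Every limit point of $w_t$ thus lies in $S_\lambda X^I$ and, by \eqref{ideal}, equals $w_t^I$. This proves \eqref{conv}. \\

By \eqref{conv}, a point $\delta$ of a type $k$ other than the anchors satisfies
$$
f(\theta_T,\delta)=\Lambda\big(|\ell_k(w_T^I)|-1+o(1)\big),
$$
uniformly in its noise. In view of \eqref{final}, for large $\Lambda$ all the points with type in $\calM(I)$ are mispredicted, so that $\Risk(\theta_T)\ge V$. In view of \eqref{final} and (F2), only four types can contribute to $s_T^\ast$, namely the anchors and two clock types. By (F1), at most $\lfloor1/\rho\rfloor$ of the counted points have $F_T>0$. The others satisfy
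$$
-r\|w_T\|\le f(\theta_T,\delta_i)\le0 .
$$
Suppose that two of these have the same type. Their residuals $y-w_T^\top u-b_T$ have absolute value $\Lambda+O(1)$ and differ by at most $\Sigma$, so they have the same sign. Their noises then differ by at most $r\|w_T\|$, which is excluded for large $\Lambda$. Hence $s_T^\ast\le4+\lfloor1/\rho\rfloor$.

For each regular sequence of types with separated noises, both conclusions hold for all large $\Lambda$. The law of the types and noises does not depend on $\Lambda$. By dominated convergence, we can therefore fix a $\Lambda$ for which those among these realizations where a conclusion fails have probability at most $\alpha/2$. \qed

\subsection{A projection scheme that descends a tree}

Fix integers $m,B,L\ge1$. A \emph{word} is a finite sequence of letters $\ba=(a_1,\ldots,a_m)\in\{0,\ldots,B\}^m$, and $v\ba$ is the word $v$ followed by the letter $\ba$. To each word $v$ of length $l-1$, $1\le l\le L$, we attach the following types of stage $l$:
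\begin{itemize}
\item[-] the \emph{guides} $(v,0)$ and $(v,j,0)$, $j=1,\ldots,m$;
\item[-] the \emph{cells} $(v,j,a)$, $j=1,\ldots,m$, $a=1,\ldots,B$. The $B$ cells with given $v$ and $j$ form a \emph{chain}.
\end{itemize}
A word \emph{skips} the cell $(v,j,a)$ if it begins with $v\ba$ for some letter with $a_j<a$. A set $I$ of types defines a \emph{path} $v_0,\ldots,v_L$ as follows: $v_0$ is the empty word, and $v_l=v_{l-1}\ba$, where $a_j$ is the largest $a\ge1$ such that $(v_{l-1},j,a)\in I$, or $0$ if there is none. The words of the path skip no cell of $I$.

\begin{lemma}\label{lem:tree}
There is a projection scheme with $L$ stages in $\R^{m+1}$, with the types above, such that, whenever $I$ contains all the guides, $\calM(I)$ contains all the cells skipped by $v_L$. \hfill$\star$
\end{lemma}

The important point is that the dimension does not depend on $L$. The idea is to place the words of length $l$ near a sphere of radius $R_l=2^{-l}$, in nested clusters that can be cut off by half-spaces.

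\begin{proof}
By induction on $l$, we construct a point $\zeta_v$, with direction $\omega_v=\zeta_v/\|\zeta_v\|$, for each word $v$ of length $l$. We also construct unit normals $n_k$ and thresholds $c_k>0$ for the types of stage $l$, and numbers $\chi_k>0$ for the cells among them. The following properties will hold.
\begin{itemize}
\item[(a)] For the words of length $l$, $\|\zeta_v\|\ge R_l$ and the directions $\omega_v$ are distinct.
\item[(b)] Let $v$ have length $l$, and let $k$ be a cell of stage at most $l$. Then $n_k^\top\omega_v$ and $n_k^\top\zeta_v/R_l$ are both strictly larger than $\chi_k$ if $v$ skips $k$, and both strictly smaller otherwise.
\item[(c)] Let $v\ba$ have length $l$. Then $\zeta_{v\ba}$ is the projection of $\zeta_v$ onto the intersection of the half-spaces $n_k^\top\zeta\le c_k$ of the types $(v,0),(v,1,a_1),\ldots,(v,m,a_m)$. Among all the half-spaces of stage $l$, it violates exactly those of the cells that $v\ba$ skips.
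\end{itemize}
For the empty word take any unit vector, which is also the starting point $\zeta_0$ of the scheme. Suppose that the construction has reached length $l-1$, and write $R=R_l$. \\

\textsc{Normals.} For each $v$ of length $l-1$, choose a unit vector $n_{v,0}\ne\omega_v$ close to $\omega_v$. Since $\|\zeta_v\|\ge2R$, the direction of $h=\zeta_v-\frac32Rn_{v,0}$ is close to $\omega_v$, and $h$ is not parallel to $n_{v,0}$. Complete $n_{v,0},h$ to a basis with short vectors $h_1,\ldots,h_{m-1}$, put $h_m=-\sum_{j<m}h_j$, and let $n_{v,j}$ be the direction of $h+h_j$. As $\sum_{j=1}^m(h+h_j)=mh$, the vectors $n_{v,0},\ldots,n_{v,m}$ form a basis, and
\begin{equation}\label{cone}
\zeta_v-Rn_{v,0}=\tfrac R2\,n_{v,0}+h\quad\text{has strictly positive coordinates in this basis.}
\end{equation}
All the $n_{v,j}$ can be taken arbitrarily close to $\omega_v$. By (a), we can thus ensure that
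\begin{equation}\label{sep}
n_{v,j}^\top n_{v,0}>0\quad\text{and}\quad n_{v,j}^\top n_{v,0}>n_{v,j}^\top n_{v',0},\qquad j=0,\ldots,m,
\end{equation}
for every other word $v'$ of length $l-1$. By (b), we can also ensure that, for each cell $k$ of an earlier stage, $n_k^\top n_{v,0}$ lies strictly on the same side of $\chi_k$ as $n_k^\top\omega_v$. \\

\textsc{Thresholds and points.} Type $(v,0)$ receives the normal $n_{v,0}$ and the threshold $R$. For a small $\eta>0$, type $k=(v,j,a)$ receives the normal $n_{v,j}$ and
$$
c_k=R\,(n_{v,j}^\top n_{v,0}-\eta a),\qquad\chi_k=n_{v,j}^\top n_{v,0}-\eta\,(a-\tfrac12).
$$
Let $z_{v\ba}$ be the solution of $n_{v,0}^\top z=0$ and $n_{v,j}^\top z=-a_j$, $j=1,\ldots,m$, and set
$$
\zeta_{v\ba}=R\,(n_{v,0}+\eta z_{v\ba}).
$$
Since $z_{v\ba}$ is orthogonal to $n_{v,0}$, we have $\|\zeta_{v\ba}\|\ge R$ and
\begin{equation}\label{decode}
\omega_{v\ba}=\zeta_{v\ba}/R+O(\eta^2),\qquad n_{v,j}^\top\zeta_{v\ba}/R=n_{v,j}^\top n_{v,0}-\eta a_j .
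\end{equation}

\textsc{Verification for small $\eta$.} The numbers $c_k$ and $\chi_k$ are positive by \eqref{sep}. The points $\zeta_{v\ba}$ with a given $v$ are distinct and lie on the hyperplane $n_{v,0}^\top\zeta=R$, so their directions are distinct. For different $v$, the directions are close to the vectors $n_{v,0}$, which are distinct by \eqref{sep}. This gives (a).

The $m+1$ constraints listed in (c) are tight at $\zeta_{v\ba}$ and, by \eqref{cone}, $\zeta_v-\zeta_{v\ba}$ is a positive combination of their normals. This characterizes the projection. By \eqref{decode}, $\zeta_{v\ba}$ violates the half-space of $(v,j,a)$ exactly when $a_j<a$. By \eqref{sep}, it satisfies the half-spaces attached to the other words of length $l-1$. This gives (c).

Consider finally (b) for the word $v\ba$. For the cells attached to $v$, it follows from \eqref{decode}, because the margin $\eta/2$ dominates the error $O(\eta^2)$. For the other cells of stage $l$, it follows from \eqref{sep}. A cell of an earlier stage is skipped by $v\ba$ if and only if it is skipped by $v$, and (b) then holds because $\omega_{v\ba}$ and $\zeta_{v\ba}/R$ tend to $n_{v,0}$ as $\eta\to0$. The induction is complete. \\

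\textsc{The last stage.} Set $c_k'=c_k$ for the types of stage $L$ and $c_k'=R_L\chi_k$ for the earlier cells. For the earlier guides, let $c_k'$ exceed all the norms $\|\zeta_v\|$. By (b) and (c), for a word $v$ of length $L$ we have $n_k^\top\zeta_v>c_k'$ exactly when $k$ is a cell skipped by $v$.

Let $I$ contain all the guides. Since $v_l$ skips no cell of $I$, the point $\zeta_{v_l}$ belongs to $Z_l^I$. Moreover, the $m+1$ types listed in (c) for $v_l$ belong to $I$, so $Z_l^I$ is contained in the intersection of their half-spaces. Hence $\zeta_l^I=\zeta_{v_l}$ for $l=1,\ldots,L$, and the lemma follows.
\end{proof}

\subsection{Completion of the proofs}

{\bf Theorem \ref{th:one}.} Take $L=1$, $\zeta_0=(1,\ldots,1)\in\R^{d-5}$, and one type for each coordinate, with the coordinate vector as its normal and zero thresholds. Then $\calM(I)$ is the complement of $I$. Give probability $\kappa/14$ to each of the seven adjoined types, and spread the rest uniformly over $\calK$. Since $|I|\le N$,
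$$
V\ge\Big(1-\frac\kappa2\Big)\Big(1-\frac{N}{d-5}\Big)\ge1-\kappa .
$$
For $N\ge N_0(\rho,\kappa)$, the sample is regular with probability at least $1-\kappa/2$. It remains to apply Proposition \ref{prop:sim} with $\alpha=\kappa/2$. For the numerical instance given after the theorem, take $\kappa=0.2$ and $\alpha=0.004$; regularity then fails with probability at most $7e^{-500/70}<0.006$. \qed \\

\noindent
{\bf A construction common to the other two theorems.} Place $K$ copies of the scheme of Lemma \ref{lem:tree} in disjoint groups of coordinates of $\R^{d-5}$, where $K(m+1)\le d-5$. The projections act separately on the copies. Give probability $p$ to each cell and $p'$ to each guide and each clock type. The two anchors share equally the remaining probability, which we call $\pi$.

The $K$ paths defined by $I$ meet $KmL$ chains, namely those attached to the words $v_0,\ldots,v_{L-1}$ of each copy. Inspect these chains one at a time, starting in each copy from the empty word, and reveal each time which training points fall in each cell of the chain. Let $\mathcal F_i$ be the information revealed by the first $i$ inspections, and let $X_i\in\{0,\ldots,B\}$ be the number of skipped cells in the $i$-th chain. Which chain is the $i$-th is determined by $\mathcal F_{i-1}$, and $X_i\ge a$ means that its last $a$ cells are empty. Given $\mathcal F_{i-1}$, the at most $N$ points not yet revealed are independent, and their types are conditioned to lie outside the inspected chains, an event of probability at least $\pi$. Therefore,
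\begin{equation}\label{gap}
\Pr\{X_i\ge a\mid\mathcal F_{i-1}\}\ge(1-ap/\pi)^N,\qquad a=1,\ldots,B.
\end{equation}
Let $Y$ be the number of copies in which some guide does not occur. Lemma \ref{lem:tree} gives
\begin{equation}\label{mass}
V\ge p\,\Big(\sum_{i=1}^{KmL}X_i-mLB\,Y\Big).
\end{equation}

\noindent
{\bf Theorem \ref{th:rate}(b).} Take $m=B=1$ and
$$
K=\min\Big\{\Big\lfloor\frac{d-5}{2}\Big\rfloor,\Big\lfloor\frac{N}{160}\Big\rfloor\Big\},\qquad
L'=\Big\lfloor\log_4\frac{N}{40K}\Big\rfloor,\qquad L=\min\{T,L'\},
$$
together with $p=1/(200N)$ and $p'=8L/N$. Then $d/320\le K\le d$ and $L'\ge1$. Also, $N/d<160\cdot4^{L'}$, which gives $\ln(eN/d)\le8L'$.

Each copy has fewer than $2^L$ cells and fewer than $2^{L+1}$ guides. Using $L\le2^{L-1}$,
$$
1-\pi\le\frac{K2^L(16L+1)+8L(L+4)}{N}\le\frac{19K4^L}{N}\le\frac12 .
$$
Some clock type is absent with probability at most $(L+4)e^{-8L}<0.002$. Each anchor has probability at least $1/4$. By Hoeffding's inequality, both occur more than $N/8\ge1/(2\rho)$ times, except with probability $2e^{-N/32}<0.014$.

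By \eqref{gap}, $\E[1-X_i]\le Np/\pi\le0.01$. Moreover, $\E[Y]\le K2^{L+1}e^{-8L}\le0.002K$. The nonnegative variable $\sum_i(1-X_i)+LY$ thus has mean at most $0.012KL$, and it exceeds $KL/2$ with probability at most $0.024$. When it does not, \eqref{mass} yields
$$
V\ge\frac{KL}{400N}\ge c\,\Psi
$$
for an absolute constant $c>0$. Apply Proposition \ref{prop:sim} with $\alpha=0.01$. The four exceptional probabilities add up to at most $0.05$. \qed \\

\noindent
{\bf Theorem \ref{th:sharp}.} Take $L=T$ and write $\kappa'=\kappa/5$. Choose $m$, $h>0$ and $B$ such that
$$
\frac{m}{m+1}>1-\kappa',\qquad h\sum_{a=1}^Be^{-ah}>1-\kappa' .
$$
The second condition can be met because $h/(e^h-1)\to1$ as $h\to0$. Let $K=\lfloor(d-5)/(m+1)\rfloor$, $p=h/N$ and $p'=\Gamma/N$. A given guide or clock type is absent with probability at most $e^{-\Gamma}$, and the number of guides in a copy depends only on $m$, $B$ and $T$. We can therefore fix $\Gamma$, depending only on $T$ and $\kappa$, so that
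$$
(T+4)e^{-\Gamma}\le\kappa',\qquad hB\,\E[Y]\le(\kappa')^2K .
$$
With these constants fixed, $1-\pi=O(d/N)$. If $C_0$ is large enough, then $Km\ge(1-\kappa')d$, and summing \eqref{gap} over $a$ gives $h\,\E[X_i\mid\mathcal F_{i-1}]\ge1-\kappa'$. For $C_0$ large, each of the following four events has probability at least $1-\kappa'$:
\begin{itemize}
\item[-] all the clock types occur;
\item[-] each anchor occurs more than $1/(2\rho)$ times;
\item[-] $hBY\le\kappa'K$, by Markov's inequality;
\item[-] $h\sum_iX_i\ge(1-2\kappa')KmT$, by Chebyshev's inequality, since the $KmT$ variables $X_i-\E[X_i\mid\mathcal F_{i-1}]$ are centered, uncorrelated and bounded by $B$.
\end{itemize}
On their intersection the sample is regular and, by \eqref{mass},
$$
NV\ge(1-3\kappa')KmT\ge(1-\kappa)\,Td .
$$
Proposition \ref{prop:sim} with $\alpha=\kappa'$ completes the proof. \qed

\end{document}
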